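# The Stein effect in finite runs of the Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the Gibbs sampler for the James-Stein hierarchical model, with $K$ means, a known common variance, and an inverse gamma prior with parameters $a$ and $b\ge 0$. We ask whether its Rao-Blackwellized output after finitely many iterations is a better estimator than the raw data. The sampler is started from the posterior distribution with no pooling. For $a\le -1$ we find the exact range of $K$ in which it is better, and this range does not depend on the number of iterations. For the flat prior it is $K\ge 6$. For any fixed prior with a proper posterior, every iterate is better once $K$ is large. When the posterior is improper and $K$ is large, the output is still minimax for exponentially many iterations, after which it is not. To leading exponential order, the critical run length is $(e/2)^{K/2}$ if $a>0$, and $(e/2)^K$ if $a=0$.

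## 1. Introduction.

The best-known reason for fitting a normal hierarchical model is the Stein effect: pooling the observations can lower the total mean squared error at every value of the unknown means (James and Stein, 1961). Conditions under which a posterior mean has this property were given by Strawderman (1971), Faith (1978), Stein (1981), and Fourdrinier, Strawderman, and Wells (1998); see Morris and Lysy (2012) for a survey. In practice, however, the posterior mean is often replaced by the output of a finite run of the Gibbs sampler (Gelfand and Smith, 1990), which is a different and randomized estimator.

Rosenthal (1996) analyzed the Gibbs sampler for this model. He bounded its distance to stationarity for some priors, and showed that for certain other priors and data it collapses, the posterior being improper. Yang and Rosenthal (2023) and Davis and Hobert (2021) studied its convergence in high dimensions. Hobert and Casella (1996) observed that the output of a chain with an improper posterior can look entirely reasonable.

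In this paper we ask for which run lengths the sampler actually delivers the Stein effect. A total variation bound does not settle this, because the gain in risk tends to zero as the means spread out, and so any fixed error may swamp it. Nor do the theorems on Bayes estimators apply, because an iterate is not a posterior mean. We know of no earlier exact minimaxity result for such output. Throughout, the variance is known and common, and (except in one comparison) the sampler is started from the posterior with no pooling.

For priors with $a\le -1$, which include the flat prior and the prior used by Rosenthal, we prove (Section 3) that no burn-in is needed. Subject to a necessary and sufficient condition on the dimension, every Rao-Blackwellized iterate strictly dominates the data, and hence so does every average of such iterates. The main step shows that the monotonicity condition of Baranchik (1970) holds at every iteration. It is proved by applying Stein's identity to the sampler's own noise, backwards in time.

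For general priors and large $K$ we obtain (Section 4) a trichotomy. If the posterior is proper, dominance holds for ever. If it is improper, dominance holds up to an exponentially large run length and then fails, and this run length is squared for the scale-invariant prior $dA/A$. We find its logarithm to second order. Thus a sampler with no limiting posterior can be exactly minimax for a very long time.

Section 2 sets up the model and the estimators. The proofs of the lemmas are collected in an Appendix.

## 2. The model and the estimators.

The model is
$$Y_i\,|\,\theta_i\sim N(\theta_i,V),\qquad \theta_i\,|\,\mu,A\sim N(\mu,A)\qquad(1\le i\le K),$$
with a flat prior for $\mu$ and prior density $A^{-a-1}e^{-b/A}$ for $A$. We put
$$n=K-1,\qquad m=n+2a,$$
and always assume that $K\ge4$, $b\ge0$, and $m>0$. By rescaling we take $V=1$, so that $b$ is measured in units of $V$. Write $B=1/(1+A)$ and $C=1-B$.

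As in Rosenthal (1996), iteration $k$ draws in turn
$$A_k\sim IG\Big(\tfrac m2,\ b+\tfrac12\textstyle\sum_i(\theta_i^{(k-1)}-\overline\theta^{(k-1)})^2\Big),\qquad \mu_k\sim N(\overline\theta^{(k-1)},A_k/K),$$
$$\theta_i^{(k)}\sim N(C_kY_i+B_k\mu_k,\ C_k)\qquad(1\le i\le K).$$
We start from independent draws $\theta_i^{(0)}\sim N(Y_i,1)$. This amounts to taking $A_0=\infty$, $B_0=0$, $C_0=1$.

For $k\ge1$ we consider three estimators:
$$\delta_2^{(k)}=Y-B_k(Y-\mu_k\mathbf 1),\qquad \delta_1^{(k)}=Y-B_k(Y-\overline Y\mathbf 1),\qquad \delta_0^{(k)}=\mathbf E(\delta_1^{(k)}\,|\,Y).$$
The first is the usual Rao-Blackwellized iterate. The second also integrates out $\mu$. The third is the limiting average over many independent runs of length $k$.

We judge them by the risk $R(\delta)=\mathbf E|\delta-\xi|^2$, where $Y\sim N(\xi,I)$ for a fixed $\xi\in\mathbf R^K$, and the expectation includes the randomness of the sampler. The minimax risk is $R(Y)=K$. We say that $\delta$ *dominates* $Y$ if $R(\delta)<K$ for every $\xi$.

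Let $U$ be an $n\times K$ matrix with orthonormal rows orthogonal to $\mathbf 1$. Put
$$y=UY,\quad \eta=U\xi,\quad x_k=U\theta^{(k)},\quad w=|y|^2,\quad \lambda=|\eta|^2,\quad S_k=|x_k|^2 .$$
Then
$$x_k=C_ky+\sqrt{C_k}\,Z_k,\qquad A_{k+1}=(2b+S_k)/G_{k+1},\tag{1}$$
with independent $Z_k\sim N(0,I_n)$ and $G_k\sim\chi^2_m$. The law of $(A_k)$ depends on the data only through $w$, and we write $\mathbf P_w,\mathbf E_w$ when the data are held fixed.

The updates (1) are the two conditional distributions of the possibly infinite measure with density
$$\pi(A,x)=A^{-a-1}e^{-b/A}\,(2\pi A)^{-n/2}e^{-|x|^2/2A}\,e^{x\cdot y-|x|^2/2}.$$
Its $A$-marginal is
$$\pi(A)=A^{-a-1}e^{-b/A}L(A),\qquad L(A)=(1+A)^{-n/2}e^{wC/2}.$$
Hence the posterior is proper if and only if $b>0$ or $a<0$.

For a fixed $k$, put $u_k=wB_k$ and $T=y\cdot(y-\eta)$, and define
$$\phi(w)=\mathbf E_wu_k,\qquad \psi_0=\phi^2,\qquad \psi_1=\mathbf E_wu_k^2,\qquad \psi_2=\psi_1+\phi .$$

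**Lemma 1.** *We have $R(\delta_0^{(k)})\le R(\delta_1^{(k)})\le R(\delta_2^{(k)})=1+\mathbf E|C_ky-\eta|^2+\mathbf EB_k$. For $j=0,1,2$,*
$$R(\delta_j^{(k)})-K=\mathbf E\left[\frac{\psi_j-2(n-2)\phi}{w}-2(\phi-m)\,\frac{T-n+2}{w}\right].\tag{2}$$

The next lemma is the reason for our choice of starting distribution. The underlying idea, that a monotone sampler started at the top keeps an increasing density, is used for spin systems by Peres and Winkler (2013).

**Lemma 2.** *Given the data, $A_k$ has a density $h_k(A)\pi(A)$ for $k\ge1$, and $x_k$ has a density $g_k(|x|^2)\pi(x)$ for $k\ge0$, where $h_k$ and $g_k$ are nondecreasing. Consequently*
$$h_k(\alpha)\le 1/\pi[\alpha,\infty)\qquad(\alpha>0),\tag{3}$$
*and the density of $u_k$ on $(0,w)$ is*
$$u^{m/2-1}e^{-u/2}\,(1-u/w)^{-a-1}\times(\text{a nonincreasing function of }u).\tag{4}$$
*Furthermore $u_k$ is stochastically at least $u_1$, and*
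$$\phi(w)\ \ge\ \frac{mw}{w+m+n+2+2b}\,.\tag{5}$$

We shall often use Chebyshev's association inequality: reweighting a distribution on the line by a nondecreasing function cannot raise the mean of a nonincreasing function.

## 3. Minimaxity at every iteration.

Baranchik's method requires $\phi$ to be nondecreasing. The difficulty is that changing $w$ changes every transition of the chain. We control the effect on one transition by conditioning on its *end* point.

**Lemma 3.** *Assume $a\le-1$. Then for every $i\ge0$, with $1/A_0=0$,*
$$\mathbf E_w\left(\frac{S_i/A_i+x_i\cdot y}{2b+S_i}\ \Big|\ A_{i+1}\right)\ \le\ \frac1{C_{i+1}}\,.$$

Applying this at each step gives the following.

**Lemma 4.** *Assume $a\le-1$. Then for every $k\ge1$, the function $\phi$ is continuously differentiable and nondecreasing on $(0,\infty)$.*

We can now prove our first main result. Let $d_0=5$, $d_1=7$, $d_2=8$.

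**Theorem 5.** *Assume $a\le-1$, and let $k\ge1$ and $j\in\{0,1,2\}$. Then $\delta_j^{(k)}$ is minimax if and only if $K\ge 2a+d_j$. In that case, for every $\xi$,*
$$R(\delta_j^{(k)})\ <\ K-\frac{(K-2a-d_j)(K-1+2a)}{3(K-1)+2b+\sum_i(\xi_i-\overline\xi)^2}\ \le\ K .$$
*The same bound then holds for any average of the $\delta_j^{(k)}$ over $k$ with fixed nonnegative weights.*

**Proof.** Since $a\le-1$, (4) shows that $u_k$ has a nonincreasing density relative to $\chi^2_m$. Its size-biased version therefore has a nonincreasing density relative to $\chi^2_{m+2}$. Hence $\phi\le m$ and $\psi_1\le(m+2)\phi$, so that
$$\psi_j-2(n-2)\phi\ \le\ -(K-2a-d_j)\,\phi .$$
By Lemma 4 and Stein's identity, the second term in (2) has expectation $-4\,\mathbf E\phi'(w)$. This is strictly negative, because $\phi$ increases from $0$ to $m$. Also (5), Jensen's inequality, and $m+2\le n$ give $\mathbf E(\phi/w)\ge m/(3n+2b+\lambda)$. This proves the bound, and averages are covered by convexity of the loss.

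For the converse, only $j=1,2$ need be considered. Let $\lambda\to\infty$. We have $0\le m-\phi\le c/(1+w)$ for some constant $c$, and $|T|\le\sqrt w\,|y-\eta|$. So the second term in (2) contributes $O(\lambda^{-3/2})$.

As $w\to\infty$, the variable $u_1=wG_1/(G_1+2b+S_0)$ converges in law to $\chi^2_m$. Hence $\liminf\psi_1\ge m(m+2)$, by Lemma 2. Since $\phi$ and $\psi_j$ are bounded, and $\lambda/w\to1$ in $L^1$, we obtain
$$\liminf_{\lambda\to\infty}\ \lambda\,\big(R(\delta_j^{(k)})-K\big)\ \ge\ m\,(2a+d_j-K).$$
This is positive if $K<2a+d_j$. ∎

For the flat prior ($a=-1$, $b=0$), the three estimators are thus minimax exactly when $K\ge4$, $K\ge5$, and $K\ge6$, respectively. Letting $k\to\infty$ in the first case recovers the classical minimaxity of the posterior mean under Stein's harmonic prior.

The baseball example of Rosenthal (1996) has $K=18$ and $a=-1$. He showed that about 140 iterations suffice for approximate convergence, starting from $\theta^{(0)}=\overline Y\mathbf 1$. Theorem 5 shows that from our starting distribution, one iteration suffices to dominate the data, for any $b\ge0$. If $b=0$ and the true means are equal, it guarantees that $\delta_1^{(1)}$ lowers the risk from $18$ by more than $3.8$.

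Both the Rao-Blackwellization and the starting distribution matter.

**Proposition 6.** *(i) If $a\le-1$, the risk of the raw average $k^{-1}\sum_{i=1}^k\theta^{(i)}$ tends to $K(1+1/k)$ as $\lambda\to\infty$. So it is never minimax.*

*(ii) Fix $a$ and $b>0$, and start instead from $\theta^{(0)}=\overline Y\mathbf 1$. There is $c_0>0$ such that, for all large $K$, no $\delta_j^{(k)}$ with $k\le c_0\sqrt K$ is minimax.*

**Proof.** (i) We have $\mathbf E|\delta_2^{(i)}-Y|^2=\mathbf E(\psi_2/w)\le m(m+3)\,\mathbf E(1/w)\to0$. The vectors $\theta^{(i)}-\delta_2^{(i)}$ are martingale differences given $Y$, with conditional covariance $C_iI$, and $\mathbf EC_i\to1$. The claim follows.

(ii) Take $\lambda=2n$, so that $\mathbf P(w\le4n)\to1$. Suppose $w\le4n$ and $A_i\le n^{-1/2}$, where now $A_0=0$. Then, for some $c=c(a,b)$,
$$\mathbf E_w(A_{i+1}\,|\,A_i)=\frac{2b+nC_i+wC_i^2}{m-2}\ \le\ \frac cn+\Big(1+\frac c{\sqrt n}\Big)A_i .$$
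Stop the chain when it first exceeds $n^{-1/2}$. Markov's inequality gives $\mathbf P_w(A_k>n^{-1/2})\le ce^ck/\sqrt n$ for $k\le\sqrt n$. So $\mathbf E_wC_k\le1/10$ for $k\le c_0\sqrt K$, if $c_0$ is small. By Jensen's inequality, the risk is at least
$$\mathbf E|(\mathbf E_wC_k)y-\eta|^2\ \ge\ (1-o(1))(\sqrt2-0.2)^2n\ >\ K.\qquad∎$$

## 4. General priors and improper posterior distributions.

We now fix any real $a$ and any $b\ge0$, and let $K$ be large. Constants $c$, and the meaning of "large", may depend on $a$ and $b$ but not on $k$, $w$, or $\xi$. The value of $c$ may change from line to line. Define
$$\gamma=\begin{cases}\infty& \text{if } b>0\text{ or }a<0,\\ 2&\text{if } b=0\text{ and }a=0,\\ 1&\text{if } b=0\text{ and }a>0,\end{cases}$$
with $k^{1/\infty}=1$. The posterior is improper exactly when $\gamma<\infty$.

For $w>n$, the likelihood $L$ increases from $L(0)=1$ until $\widehat A=w/n-1$, and then decreases. Its maximum is
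$$\Lambda(w)=(n/w)^{n/2}e^{(w-n)/2}.$$
The next two lemmas show that, for $w$ between $2n$ and $3n$, the chain stays away from $A=0$ for about $\Lambda(w)^\gamma$ iterations, at least when $\gamma<\infty$ and up to the stated error terms.

**Lemma 7.** *For large $n$, all $w\ge2n$, and all $k\ge1$,*
$$\mathbf P_w(A_k<1/3)\ \le\ w^c\left(\frac{k^{1/\gamma}}{\Lambda(w)}+e^{-w/50}\right).$$

**Lemma 8.** *Assume $\gamma<\infty$. For large $n$, if $3n/2\le w\le3n$ and $k\ge n^{12}\Lambda(w)^\gamma$, then $\mathbf E_wC_k\le2/n$.*

A collapsed chain reports $\overline Y\mathbf 1$, whose risk is $1+\lambda$. This is harmful only if $\lambda>n$, which corresponds to $w$ of about $2n$ or more. The relevant run length is therefore a power of $\Lambda(2n)=(e/2)^{n/2}$.

**Theorem 9.** *Fix $a\in\mathbf R$, $b\ge0$, and $0<\epsilon<1$. For all sufficiently large $K$ the following hold, for $j=0,1,2$.*

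*(i) If the posterior is proper, then $\delta_j^{(k)}$ dominates $Y$ for every $k\ge1$.*

*(ii) If the posterior is improper, define $k_-$ and $k_+$ by*
$$\log k_\pm=\gamma\left(\frac n2\log\frac e2+(1\pm\epsilon)\sqrt{\tfrac38\,n\log n}\right).$$
*Then $\delta_j^{(k)}$ dominates $Y$ for every $k\le k_-$, and is not minimax for any $k\ge k_+$.*

*Both statements also hold for the running average $k^{-1}\sum_{i=1}^k\delta_j^{(i)}$.*

**Proof.** Put $s_n=\sqrt{6n\log n}$ and $w_\pm=2n+(1\pm\epsilon/2)s_n$. Thus $k_\pm^{1/\gamma}=\Lambda(2n)e^{(1\pm\epsilon)s_n/4}$ in the improper case.

*Dominance.* By Lemma 1 and convexity, it is enough to treat $\delta_2^{(k)}$. Let $k\le k_-$, or let $k$ be arbitrary if $\gamma=\infty$.

The function $\log\Lambda$ is convex, with slope $1/4$ at $2n$. So for $w\ge w_-$,
$$k^{1/\gamma}/\Lambda(w)\le\exp\{-\epsilon s_n/8-(w-w_-)/4\},$$
and Lemma 7 gives $\mathbf P_w(A_k<1/3)\le w^{-3}$.

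The complementary event is $\{u_k\le3w/4\}$. On this range, $(1-u/w)^{-a-1}e^{-4|a+1|u/w}$ is nonincreasing. By (4), the conditional law of $u_k$ thus has a nonincreasing density relative to that of $\chi^2_m/(1-8|a+1|/w)$. Hence
$$\phi\le m(1+c/w)+w^{-2},\qquad \psi_1\le(m+2)(1+c/w)\,\phi+1 .$$
Also (5) gives $\phi\ge n/3$, and $C_k\ge1/4$ when $A_k\ge1/3$. Combining these facts with (5), for large $n$ and all $w\ge w_-$ we have
$$|\phi-m|\le\frac{3n^2}w,\qquad \psi_2-2(n-2)\phi\le-\frac{n^2}7,\qquad w\,\mathbf E_w(B_kC_k)\ge\frac n{13}\,.\tag{6}$$

Next, $|Cy-\eta|^2=B\lambda+C|y-\eta|^2-BCw$, and $|y-\eta|^2\sim\chi^2_n$. So Lemma 1 gives
$$R(\delta_2^{(k)})-K\ \le\ (\lambda+1-n)\,\mathbf EB_k+\sqrt{2n}-\mathbf E(wB_kC_k).\tag{7}$$
We consider three ranges of $\lambda$.

First let $\lambda\le n-8\sqrt n$. Then $\mathbf EB_k\ge1/5$, by (5) and Jensen's inequality. So (7) is negative.

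Second, let $n-8\sqrt n\le\lambda\le n+n^{3/4}$. By (6), the right side of (7) is at most
$$(\lambda-n)_++1+\sqrt{2n}-\tfrac n{13}\,\mathbf P(w\ge w_-).$$
In law, $w$ is a sum of $n$ independent copies of $(N(0,1)+\sqrt{\lambda/n})^2$. It has mean $n+\lambda$ and variance $(6+o(1))n$, and the Berry-Esseen theorem applies with error $O(n^{-1/2})$. If $\lambda\le n+s_n$, this gives $\mathbf P(w\ge w_-)\ge n^{-1/2+\epsilon/4}$. If $\lambda>n+s_n$, it gives $\mathbf P(w\ge w_-)\ge1/3$. In both cases the bound is negative.

Third, let $\lambda\ge n+n^{3/4}$. Put $\sigma=n+\lambda$ and $\mathcal E=\{w\ge\max(w_-,\sigma/2)\}$. The Chernoff bound $\mathbf P(w\le\sigma-z)\le e^{-z^2/8\sigma}$ gives $\mathbf P(\mathcal E^c)\le e^{-\sqrt\sigma/c}$. The integrand in (2) is at most $w+2n+2(1+m/w)|T-n+2|$ in absolute value, so its second moment is at most $\sigma^c$. Hence $\mathcal E^c$ contributes $o(1/\sigma)$ to (2).

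On $\mathcal E$ we use (6). Since $\mathbf E(1/w;\mathcal E)\ge\mathbf P(\mathcal E)^2/\sigma$, and $T$ has mean $n$ and variance $\lambda+2n$, we get
$$R(\delta_2^{(k)})-K\ \le\ -\frac{n^2\,\mathbf P(\mathcal E)^2}{7\sigma}+\frac{24n^2}{\sigma^2}\big(\sqrt{2\sigma}+2\big)+o(1/\sigma)\ <\ 0 .$$

*Failure.* Let $\gamma<\infty$ and $k\ge k_+$. By Taylor's theorem,
$$\log\Lambda(w_+)=\log\Lambda(2n)+(1+\epsilon/2)s_n/4+O(\log n).$$
Hence $n^{12}\Lambda(w_+)^\gamma\le k/n$. Let $\overline C$ be either $\mathbf E_wC_k$ or $k^{-1}\sum_{i\le k}\mathbf E_wC_i$. Lemma 8 gives $\overline C\le3/n$ on the event $\mathcal E'=\{3n/2\le w\le w_+\}$.

Take $\lambda=n+r\sqrt n$ with $r$ fixed. By the Berry-Esseen theorem, $\mathbf P(\mathcal E')\ge1-c_1/\sqrt n$ for large $n$, where $c_1$ is an absolute constant. On $\mathcal E'$ we have $|\overline Cy-\eta|^2\ge\lambda-2\overline C\sqrt{w\lambda}\ge\lambda-15$. By Jensen's inequality, each estimator in question has risk at least
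$$(\lambda-15)(1-c_1/\sqrt n)=n+(r-c_1)\sqrt n-O(1).$$
With $r=c_1+1$, this exceeds $K$. ∎

**Remarks.**

(*i*) The priors $b=0$, $a\ge1$, for which Rosenthal (1996) proved collapse when $w\le1$, have $\gamma=1$. For the prior $dA/A$, the chain $\log A_k$ behaves near $A=0$ like a random walk with no drift. It covers a distance of only about $\sqrt k$ in $k$ steps, which is why the critical run length is squared.

(*ii*) Theorem 9 does not give a numerical value for how large $K$ must be. Our results also do not cover unequal or unknown variances, and they compare the sampler with $Y$, not with the James-Stein estimator.

## 5. Appendix: Proofs of the lemmas.

**Proof of Lemma 1.** Condition on $Y$ and on the whole path $(A_i,x_i)$. Then $\sqrt K(\overline\theta^{(0)}-\overline Y)\sim N(0,1)$. By induction,
$$\sqrt K(\mu_k-\overline Y)\sim N(0,1+A_k),\qquad \sqrt K(\overline\theta^{(k)}-\overline Y)\sim N(0,1),$$
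since $B_k^2(1+A_k)+C_k=1$. So $\delta_2^{(k)}-\delta_1^{(k)}$ has conditional mean zero and conditional mean square $B_k$. The first assertion follows, using Jensen's inequality for $\delta_0^{(k)}$.

Expanding the square gives $R(\delta_j^{(k)})-K=\mathbf E[(\psi_j-2\phi T)/w]$. Stein's identity gives $\mathbf E[(T-n+2)/w]=0$. Together these yield (2). ∎

**Proof of Lemma 2.** Integrating $\pi(A,x)$ over $A$, and comparing with the $N(y,I)$ density, we find
$$g_0(S)=e^{-w/2}(b+S/2)^{m/2}/\Gamma(m/2),$$
which is increasing. By Bayes' formula,
$$h_{k+1}(A)=\int g_k(|x|^2)\,\pi(x\,|\,A)\,dx,\qquad g_{k+1}(|x|^2)=\int h_{k+1}(A)\,\pi(A\,|\,x)\,dA.\tag{8}$$
Given $A$, the variable $S=|x|^2$ is distributed as $C\chi^2_n(Cw)$, where $Cw$ is the noncentrality. This is stochastically increasing in $A$. Given $S$, the variable $A=(2b+S)/G$ is increasing in $S$. So $h_k$ and $g_k$ are nondecreasing, by induction. Then (3) follows from $\int h_k\,d\pi=1$, and (4) from the substitution $A=w/u-1$.

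The chain $(A_k)$ is stochastically monotone and starts at $\infty$, so $A_k$ decreases stochastically in $k$. Finally, size-biasing $G_1$ and using Jensen's inequality,
$$\mathbf E_wB_1=m\,\mathbf E_w\frac1{\chi^2_{m+2}+2b+S_0}\ \ge\ \frac m{m+2+2b+n+w}\,.\qquad∎$$

**Proof of Lemma 3.** We condition in three stages.

Given $x_i$ and $A_{i+1}$, with $i\ge1$, the density of $A_i$ is proportional to $h_i(A)\pi(A\,|\,x_i)$. Since $h_i$ is nondecreasing,
$$\mathbf E_w(1/A_i\,|\,x_i,A_{i+1})\ \le\ m/(2b+S_i)\ \le\ (n-2)/S_i .$$
Here we used $a\le-1$. The same bound is trivial for $i=0$.

Given $A_{i+1}=A$, the density of $x_i$ is proportional to $g_i(|x|^2)\pi(x\,|\,A)$. Given also $S_i=S$, its direction thus has density proportional to $e^{x\cdot y}$. The average of $e^{x\cdot y}$ over the sphere $|x|^2=S$ is
$$M(S)=\sum_{l\ge0}\frac{(wS/4)^l}{l!\,(n/2)_l}\,.$$
Hence the conditional mean of $x_i\cdot y$ is $S\rho(S)$, where $\rho=2M'/M$. Termwise differentiation shows that $\rho(S)$ is the mean of $w/(n+2l)$, with weights proportional to the terms of the series. These weights have increasing likelihood ratio in $S$, so $\rho$ is positive and nonincreasing.

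Given $S_i$ and $A_{i+1}$, the quantity in the lemma therefore has mean at most $(n-2)/S_i+\rho(S_i)$. This function is nonincreasing, so removing the weight $g_i$ can only raise its mean. The conditional expectation in the lemma is thus at most
$$\mathbf E\,\frac{n-2+x\cdot y}{|x|^2},\qquad x\sim N(Cy,CI),\quad C=C_{i+1}.$$
Stein's identity for this $x$ reads
$$\mathbf E\,\frac{(x-Cy)\cdot x}{|x|^2}=C(n-2)\,\mathbf E\,\frac1{|x|^2}\,.$$
So the preceding expectation is exactly $1/C$. ∎

**Proof of Lemma 4.** Take $y=\sqrt w\,e_1$. Let $F_l(C,w)$ be the expected value of the chain $(C_i)$ after $l$ steps from $C\in(0,1]$. Thus $F_0=C$, and $F_{l+1}(C,w)=\mathbf EF_l(C',w)$, where
$$x=Cy+\sqrt C\,Z,\qquad S=|x|^2,\qquad C'=1-B'=\frac{2b+S}{2b+S+G}\,.$$
By stochastic monotonicity, $F_l$ is nondecreasing in $C$. For fixed $Z$ and $G$,
$$\partial_CS=S/C+x\cdot y,\qquad w\,\partial_wS=C\,x\cdot y,\qquad \partial C'/\partial S=B'C'/(2b+S).$$

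Let $Z^\perp$ be the part of $Z$ orthogonal to $e_1$. Both $|C\partial_C\log S|$ and $|w\partial_w\log S|$ are at most $1+\sqrt w/|Z^\perp|$, which is integrable since $n\ge3$. By induction and dominated convergence, $F_l$ is continuously differentiable, and $C\partial_CF_l$ and $\partial_wF_l$ are bounded for $w$ in compact subsets of $(0,\infty)$. Also $\mathbf E_w(1/A_{i+1})\le m\,\mathbf E_w(1/C_i)/(n-2)$, so these moments are finite by induction. Hence all the expectations below exist.

Let $D=w\,\partial_w+(1-C)\,\partial_C$. Then $DS=S/A+x\cdot y$, and so
$$DF_{l+1}(C,w)=\mathbf E\left[w\,\partial_wF_l(C',w)+B'\,\partial_CF_l(C',w)\;C'\,\frac{S/A+x\cdot y}{2b+S}\right].$$
Put $J_i=\mathbf E_w\,(DF_{k-i})(C_i,w)$ for $0\le i\le k$. Apply the last formula at $C=C_i$, and condition on $A_{i+1}$. Since $\partial_CF_l\ge0$, Lemma 3 gives $J_i\le J_{i+1}$.

Now $J_0=w\,\partial_w\mathbf E_wC_k$, because $C_0=1$, while $J_k=\mathbf E_wB_k$. Therefore $\phi'(w)=J_k-J_0\ge0$. ∎

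**Proof of Lemma 7.** Write $\Lambda=\Lambda(w)$. On $[\widehat A,\widehat A+1/n]\subset[1,w]$ we have $L\ge e^{-1/2}\Lambda$, since $(\log L)'\ge-n/2$. Hence
$$\pi[1/3,\infty)\ \ge\ w^{-c}\Lambda.\tag{9}$$
For $A\le1/3$ we have $L(A)\le L(1/3)=\Lambda/\Lambda(3w/4)\le\Lambda e^{-w/50}$. The last step holds because $(r-1-\log r)/r>0.06$ for $r=3w/4n\ge3/2$. So (3) and (9) give
$$\mathbf P_w(1/w\le A_k<1/3)\le w^ce^{-w/50}.$$
It remains to show that $\mathbf P_w(A_k<1/w)\le w^ck^{1/\gamma}/\Lambda$. Note that $L\le e^{1/2}$ on $(0,1/w)$.

If $\gamma=\infty$, the prior is integrable at $0$, and (3) and (9) give the result at once.

If $\gamma=2$, we may assume $k\le\Lambda^2\le e^w$. For $\ell>0$, (3) and (9) give $\mathbf P_w(e^{-\ell}\le A_k<1/w)\le w^c\ell/\Lambda$. For $0<s\le1$ and $n\ge6$, comparison of $S_i/C_i$ with a central $\chi^2_n$ gives
$$\mathbf E_w(A_{i+1}^{-s}\,|\,A_i)\le\frac{\Gamma(\frac n2+s)\,\Gamma(\frac n2-s)}{\Gamma(\frac n2)^2}\,C_i^{-s}\le e^{s^2}(1+A_i^{-s}).$$
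Taking $s=k^{-1/2}$, we get $\mathbf E_wA_k^{-s}\le ek$. With $\ell=2w\sqrt k$, Markov's inequality then gives $\mathbf P_w(A_k<e^{-\ell})\le eke^{-2w}\le e/\Lambda$. The result follows.

If $\gamma=1$, we use a conductance argument. By monotonicity, the probability only increases if the chain is started from $\pi$ conditioned on $[1/w,\infty)$. From this start, each of the pairs $(A_i,x_i)$ and $(A_{i+1},x_i)$ has density at most $\pi(A,x)/\pi[1/w,\infty)$. To reach $(0,1/w)$ the chain must cross $1/w$ at some step $i<k$. Splitting according to whether $S_i\le1/w$,
$$\mathbf P_w(A_k<1/w)\ \le\ k\;\frac{\pi(A\ge1/w,\ S\le1/w)+\pi(A<1/w,\ S>1/w)}{\pi[1/w,\infty)}\,.$$
In the first term of the numerator $x\cdot y\le1$, so this term is at most $e\int_{1/w}^\infty A^{-a-1}dA\le w^c$. For $A<1/w$, Markov's inequality gives
$$\pi(S>1/w\,|\,A)\le(wA)^{a+1}\,\mathbf E\,[\chi^2_n(1)^{a+1}]\le w^cA^{a+1}.$$
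So the second term is also at most $w^c$. Now apply (9). ∎

**Proof of Lemma 8.** We work with $t=\log A$, in which $\pi$ has density $q(t)=e^{-at}L(e^t)$. Norms are in $L^2(\pi)$. Put $\nu_0=\|g_0\|^2$, and $\nu_k=\|h_k\|^2$ for $k\ge1$. Using $(S/2)^{m/2}\le m^{m/2}e^{S/4}$, we have for large $n$
$$\nu_0=\mathbf E_wg_0(S_0)\le 2^{n/2}m^{m/2}/\Gamma(m/2)\le e^{n^2}.$$

By (8), $\partial_th_{k+1}$ is the covariance of $g_k(S)$ and $S/2A$ under $\pi(\cdot\,|\,A)$. The variance of $S/2A$ is $B^2(2n+4Cw)/4\le4n$. Also $\|g_k\|^2\le\nu_k$, by (8) and Jensen's inequality. So the Cauchy-Schwarz inequality gives
$$\int(\partial_th_{k+1})^2q\,dt\ \le\ 4n\,(\|g_k\|^2-\nu_{k+1})\ \le\ 4n\,(\nu_k-\nu_{k+1}).\tag{10}$$

We use the weighted Hardy inequality of Muckenhoupt (1972). It states that if $f$ is absolutely continuous and $f(t_0)=0$, then
$$\int_{t_0}^\infty f^2q\,dt\le4H\int_{t_0}^\infty(f')^2q\,dt,\qquad H=\sup_{t>t_0}\iint_{t_0<s<t<r}\frac{q(r)}{q(s)}\,ds\,dr .$$

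For $3n/2\le w\le3n$ we have $\widehat A\in[1/2,2]$. Moreover $L\ge1$ on $(0,\widehat A]$, and $L\le5$ on $(0,1/n]$. For $A\ge5$ we have $\partial_t\log L=C(wB-n)/2\le-1$. In particular, writing $\Lambda=\Lambda(w)$,
$$\pi[1/n,\infty)\le n^{a+1}\Lambda .\tag{11}$$
We claim that $t_0$ can be chosen so that
$$H\le7n^8\Lambda^\gamma,\qquad \zeta:=1/\pi[e^{t_0},\infty)\le2/(n^{a+4}\Lambda).\tag{12}$$

If $a>0$, unimodality of $L$ gives $q(r)/q(s)\le\Lambda e^{-a(r-s)}$ for $s<r$. So $H\le\Lambda/a^2$ for every $t_0$. Since $\zeta\to0$ as $t_0\to-\infty$, the claim holds.

If $a=0$, take $t_0=-\ell$ with $\ell=n^4\Lambda$. Then $\ell-1\le\int_{t_0}^\infty q\,dt\le6\ell$. The part of the double integral with $s\le\log\widehat A$ is therefore at most $6\ell(\ell+1)$. For $\log\widehat A<s<r$ we have $q(r)/q(s)\le10e^{-(r-s)}$, so the remaining part is at most $10$. This proves (12).

Now let $h=h_{k+1}$, and let $h_*$ be its value at $t_0$. By (3), $h_*\le\zeta$. We have $h^2\le2h_*h+2(h-h_*)_+^2$, and $(h-h_*)_+$ vanishes for $t\le t_0$. Integrating, and using Hardy's inequality and (10),
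$$\nu_{k+1}\ \le\ 2\zeta+32nH\,(\nu_k-\nu_{k+1}).$$
Iteration gives $\nu_k\le2\zeta+\nu_0\exp\{-k/(1+32nH)\}$.

Finally, let $k\ge n^{12}\Lambda^\gamma$. By the Cauchy-Schwarz inequality, (11), (12), and $\Lambda\le e^{3n/2}$,
$$\mathbf P_w(A_k\ge1/n)^2\ \le\ \nu_k\,\pi[1/n,\infty)\ \le\ 4n^{-3}+n^{a+1}e^{3n/2+n^2-n^3/225}\ \le\ n^{-2}$$
for large $n$. Since $C_k\le\min(A_k,1)$, we conclude that $\mathbf E_wC_k\le2/n$. ∎
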